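# Optimal Rates and Sharp Conditions for Uniform Consistency of Marked and Weighted Empirical Distributions of Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Three results are proved for the marked and weighted empirical distribution function of residuals, in a linear regression with predictable regressors and weights and i.i.d. continuous errors. First, given first moments, negligible individual weights and a consistent scale estimator, uniform consistency holds if the fitted values are consistent in weighted measure. The converse holds for non-negative weights, tight regressors of fixed dimension and stochastically bounded estimation errors. Second, the optimal worst-case rate is found under moment and Hölder conditions, in any dimension. This contains the main theorem of Berenguer-Rico, Johansen and Nielsen (2019b). For root-$n$ estimators it improves their rate from $n^{-1/4}$ to $n^{-1/2}$ when the regressors have bounded empirical second moments and the marked error distribution is suitably Lipschitz. Third, an expansion with remainder $\mathrm{o}_{\mathsf P}(n^{-1/2})$ is obtained for arbitrary consistent estimators. It requires fixed dimension, second moments of weights and marks, negligible weights, a logarithmic modulus of continuity and a logarithmic tail condition on the regressors. With two or more regressors, the tail condition is also necessary in the worst case. The results are applied to 1-step Huber-skip estimators and their gauge.

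**Keywords:** 1-step Huber-skip, Chaining, Gauge, Martingales, Optimal rates, Residual empirical processes.

**JEL classification:** C01, C22

## 1 Introduction

This paper determines when, and how fast, marked and weighted empirical distribution functions of regression residuals converge uniformly. These functions arise whenever observations are selected by the size of their residuals and the selected data are analyzed further.

The model is $y_i=x_i'\beta+\varepsilon_i$ for $i=1,\dots,n$, where $u_i=\varepsilon_i/\sigma$ is independent of the past and has continuous distribution function $\mathsf F$. Regressors and weights $w_i$ may depend on the past in any way. Given estimators $\tilde\beta,\tilde\sigma$ and residuals $\tilde\varepsilon_i=y_i-x_i'\tilde\beta$, the function of interest and its uniform error are

$$\hat{\mathsf F}_n(c)=n^{-1}\sum_{i=1}^n w_iu_i^p1_{(\tilde\varepsilon_i\le\tilde\sigma c)},\qquad D_n=\sup_{c\in\mathbb R}|\hat{\mathsf F}_n(c)-\bar w_n\mathsf G(c)|,$$

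where $p\in\mathbb N_0$, $\bar w_n=n^{-1}\sum w_i$ and $\mathsf G(c)=\mathsf Eu_i^p1_{(u_i\le c)}$.

Let $\delta_n$ be the order of the estimation errors, so that $\delta_n=n^{-1/2}$ in standard models. Berenguer-Rico, Johansen and Nielsen (2019b), henceforth BJN, prove in their Theorem 3.3 that $D_n=\mathrm O_{\mathsf P}(\delta_n^{1/2})$ when $\delta_n=n^{-\zeta}$ and $0<\zeta<2/3$. They assume second moments for weights and marks, first moments for the regressors, and two Lipschitz conditions on $\mathsf F$. Our main result, Theorem 3.4, improves this in three ways.

First, consistency needs no Lipschitz condition and no rate for the estimators. Given first moments, negligible weights and a consistent $\tilde\sigma$, it is enough that $n^{-1}\sum|w_i|\min\{1,|x_i'(\tilde\beta-\beta)|\}$ vanishes. For non-negative weights, tight regressors of fixed dimension and stochastically bounded estimation errors, this is also necessary.

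Second, suppose the weights have $\psi>1$ moments, the marks have $\min(\psi,2)$ moments, the regressors have $\kappa>0$ moments, and the marked distribution satisfies a Hölder condition of order $\alpha$. Then, for any number of regressors,

$$D_n=\mathrm O_{\mathsf P}(r_n),\qquad r_n=n^{-1/2}+n^{1/\psi-1}+\delta_n^\alpha+\delta_n^{\kappa(1-1/\psi)}.\tag{1.1}$$

This rate is attained for every choice of $\psi,\kappa,\alpha$ and $\delta_n\to0$.

Third, we identify the error up to $\mathrm o_{\mathsf P}(n^{-1/2})$, however slowly the estimators converge. Here the dimension is fixed, weights and marks have second moments, and the marked distribution has a logarithmic modulus of continuity. If the weights and regressor norms are distributed as a pair $(w,R)$, the only condition on the regressors is

$$\int_0^\infty\big[\mathsf Ew^21_{\{\log(1+R)>t^2\}}\big]^{1/2}dt<\infty.\tag{1.2}$$

For every law that violates (1.2), we construct two predictable regressors, with norm dominated by $R$, for which the expansion fails.

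Apart from BJN, the closest earlier work concerns the associated empirical process. Koul and Ossiander (1994) treat random weights without marks, for uniformly small perturbations and a uniformly continuous density. Lee and Wei (1999) and Francq and Zakoïan (2022) study residual processes in other time series settings, without marks. Johansen and Nielsen (2016) include both weights and marks. They need $\delta_n=n^{-1/4-\eta}$ for some $\eta>0$, a smooth density, and a number of moments that can grow with the dimension. That theory is developed further by Berenguer-Rico, Johansen and Nielsen (2019a), and restrictions of the same kind appear in the recent instrumental variables version of Jiao (2026). For i.i.d. data no tail condition on the regressors is needed, because half-spaces form a Vapnik–Chervonenkis class; see van der Vaart and Wellner (1996). Condition (1.2) is thus caused by feedback from errors to regressors. It is a Lorentz $L_{2,1}$ condition, a type familiar from the multiplier central limit theorem of Ledoux and Talagrand (1986).

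Several ideas in the proofs are borrowed. The separation of the estimation effect from a Glivenko–Cantelli term, and the use of quantile grids for a marked measure, follow BJN. Chaining with brackets and truncation is due to Bass (1985) and Ossiander (1987), with martingale versions by van de Geer (1995) and Nishiyama (2000). The counterexamples adapt the binary search over thresholds from online learning; see Littlestone (1988) and, for its blocked form, Ben-David, Pál and Shalev-Shwartz (2009). The technical contributions are a counting argument that avoids separating marks from indicators by Hölder's inequality, a cover whose cost is logarithmic in the regressors, and a search over many scales that matches this cost.

The model and tools are in §2 and the main results in §3. In §4 they are applied to 1-step Huber-skip estimators and the gauge, and §5 concludes. The longer proofs are in the Appendix.

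## 2 Model and main tools

For a deterministic invertible matrix $N$ and $\tilde\sigma>0$, put

$$z_i=n^{1/2}N'x_i\in\mathbb R^d,\qquad\tilde\theta=n^{-1/2}N^{-1}(\tilde\beta-\beta)/\sigma,\qquad\tilde s=\tilde\sigma/\sigma,$$

so that $z_i'\tilde\theta=x_i'(\tilde\beta-\beta)/\sigma$. One takes $z_i=x_i$ for stationary regressors and $z_i=n^{-1/2}x_i$ for random walks. In the notation of BJN, $z_i=n^{1/2}x_{in}$, $\tilde\theta=n^{-1/2}\tilde b$ and $\tilde s-1=n^{-1/2}\tilde a$. Their marks differ from ours by the constant $\sigma^p$.

The weights, regressors and filtration may depend on $n$, and so may $d$ unless it is said to be fixed. Weights are scalar, since matrices can be treated entry by entry. The probability space is complete. The following assumption is in force throughout.

**Assumption 2.1** *There is a filtration $(\mathcal F_i)$ such that $w_i,z_i$ are $\mathcal F_{i-1}$ measurable, while $u_i$ is $\mathcal F_i$ measurable and independent of $\mathcal F_{i-1}$. The distribution function $\mathsf F$ of $u_i$ is continuous and does not depend on $i$ or $n$.*

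Define

$$\mathsf F_n(\theta,c)=n^{-1}\sum w_iu_i^p1_{(u_i\le c+z_i'\theta)},\qquad\bar{\mathsf F}_n(\theta,c)=n^{-1}\sum w_i\mathsf G(c+z_i'\theta),$$

and $\mathsf M_n=\mathsf F_n-\bar{\mathsf F}_n$. Then $\hat{\mathsf F}_n(c)=\mathsf F_n(\tilde\theta,\tilde sc)$. The size of the weights and the concentration of the marks are measured by

$$A_{\rho n}=n^{-1}\sum|w_i|^\rho,\qquad\mathsf H_\rho(\mathcal S)=\mathsf E(1+|u_i|)^{p\rho}1_{(u_i\in\mathcal S)},\qquad\mathsf Q_\rho(h)=\sup_c\mathsf H_\rho([c,c+h]).$$

Call a sequence *admissible* if $X_i=g_i(\omega,u_i)$ with $g_i$ measurable for $\mathcal F_{i-1}\otimes\mathcal B(\mathbb R)$. We always use the version $\mathsf E_{i-1}X_i=\int g_i(\omega,u)\,d\mathsf F(u)$. Inequalities between admissible sequences are meant for all $(\omega,u)$, so they carry over to the conditional expectations on every sample path.

The *first tool* is the localization of Lenglart (1977). For admissible $X_i$ and $x,y>0$,

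$$\mathsf P\big(\textstyle\sum|X_i|>x\big)\le y/x+\mathsf P\big(\sum\mathsf E_{i-1}|X_i|>y\big),\tag{2.1}$$

$$\mathsf P\big\{|\textstyle\sum(X_i-\mathsf E_{i-1}X_i)|>x\big\}\le y/x^2+\mathsf P\big(\sum\mathsf E_{i-1}X_i^2>y\big).\tag{2.2}$$

Both follow by stopping just before the predictable sum exceeds $y$ and applying Markov's inequality.

The *second tool* is a form of the inequality of Freedman (1975).

**Lemma 2.1** *Let $X_i$ be admissible with $|X_i|\le a$, and let $x>0$. With probability at least $1-e^{-x}$,*

$$\textstyle\sum(X_i-\mathsf E_{i-1}X_i)\le a^{-1}\sum\mathsf E_{i-1}X_i^2+ax.$$

*If $X_i\ge0$, this implies $\sum X_i\le2\sum\mathsf E_{i-1}X_i+ax$.*

**Proof.** Take $a=1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the variable $\exp\sum(X_i-\mathsf E_{i-1}X_i-\mathsf E_{i-1}X_i^2)$ has mean at most one. Apply Markov's inequality. ∎

The *third tool* is a chaining inequality in which the brackets need not be nested and their widths may be random. A *bracket* is a pair $(L,U)$ of admissible $\{0,1\}$-valued sequences with $L_i\le U_i$. It *contains* a sequence $I$ of the same kind if $L_i\le I_i\le U_i$. For admissible $W_i$ with $\mathsf E_{i-1}|W_i|<\infty$, write $S(I)=\sum(W_iI_i-\mathsf E_{i-1}W_iI_i)$.

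**Lemma 2.2** *Let $\lambda\ge1$, $\eta>0$ and $\lambda_k=2^k\lambda$. For $k\ge0$, let $\mathcal B_k$ be a fixed collection of at most $e^{\lambda_k}$ brackets. Put*

$$V_k^2=\max_{(L,U)\in\mathcal B_k}\sum_i\mathsf E_{i-1}W_i^21_{(|W_i|\le\eta/\lambda)}(U_i-L_i),\qquad\Gamma=\sum_{k\ge0}\lambda_k^{1/2}V_k,$$

$$\mathcal T=\sum_i\big\{|W_i|1_{(|W_i|>\eta/\lambda)}+\mathsf E_{i-1}|W_i|1_{(|W_i|>\eta/\lambda)}\big\}.$$

*Outside an event of probability at most $5e^{-\lambda}+\mathsf P(\Gamma>\eta)$,*

$$|S(I)-S(L^0)|\le165\eta+\mathcal T$$

*simultaneously for all $I$ and all choices of brackets $(L^k,U^k)\in\mathcal B_k$, $k\ge0$, that contain $I$.*

## 3 Uniform consistency results

We use two decompositions of the error. With the bias $\mathsf B_n(c)=\bar{\mathsf F}_n(\tilde\theta,\tilde sc)-\bar w_n\mathsf G(c)$,

$$\hat{\mathsf F}_n(c)-\bar w_n\mathsf G(c)=\{\mathsf F_n(\tilde\theta,\tilde sc)-\mathsf F_n(0,\tilde sc)\}+\mathsf M_n(0,\tilde sc)+\bar w_n\{\mathsf G(\tilde sc)-\mathsf G(c)\},\tag{3.1}$$

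$$\hat{\mathsf F}_n(c)-\bar w_n\mathsf G(c)=\mathsf B_n(c)+\mathsf M_n(\tilde\theta,\tilde sc).\tag{3.2}$$

Theorems 3.1 and 3.2 treat the terms of (3.1), and Theorem 3.3 treats the last term of (3.2). Theorem 3.4 combines them, and Theorem 3.5 gives the lower bounds.

**Definition 3.1** *(i) The regressors are **tight** if for each $\epsilon>0$ there is a $K$ with $\limsup_n\mathsf P\{n^{-1}\sum|w_i|1_{(|z_i|>K)}>\epsilon\}<\epsilon$.*

*(ii) The innovations are **$\alpha$-smooth** if there is a $C$ with $\mathsf H_1\{u:|u-c|\le h(1+|c|)\}\le Ch^\alpha$ for all $c\in\mathbb R$ and $h>0$.*

The next three assumptions serve for consistency, rates and expansions, respectively.

**Assumption 3.1** *$\mathsf E|u_i|^p<\infty$, $A_{1n}=\mathrm O_{\mathsf P}(1)$ and $\max_i|w_i|=\mathrm o_{\mathsf P}(n)$.*

**Assumption 3.2** *For some $1<\psi\le\infty$, $\kappa>0$ and $0<\alpha\le1$, and with $\rho=\min(\psi,2)$,*

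*(i) the innovations are $\alpha$-smooth and $\mathsf E|u_i|^{p\rho}<\infty$;*

*(ii) the regressors satisfy $n^{-1}\sum|z_i|^\kappa=\mathrm O_{\mathsf P}(1)$;*

*(iii) the weights satisfy $A_{\psi n}=\mathrm O_{\mathsf P}(1)$, read as $\max_i|w_i|=\mathrm O_{\mathsf P}(1)$ if $\psi=\infty$.*

**Assumption 3.3** *The dimension $d$ is fixed and*

*(i) the innovations satisfy $\mathsf Eu_i^{2p}<\infty$ and $\int_0^\infty\mathsf Q_2(e^{-t^2})^{1/2}dt<\infty$;*

*(ii) the weights satisfy $A_{2n}=\mathrm O_{\mathsf P}(1)$ and $\max_i|w_i|=\mathrm o_{\mathsf P}(n^{1/2})$.*

**Remark 3.1** The weight conditions in Assumption 3.1 are those of the weighted law of large numbers of Pruitt (1966). The innovations are 1-smooth if they have a density $\mathsf f$ with $(1+|u|)^{p+1}\mathsf f(u)$ bounded. Assumption 3.3(i) needs no density. It holds if $\mathsf F$ is Hölder continuous and $\mathsf Eu_i^{2p}\log^{1+\epsilon}(e+|u_i|)<\infty$ for some $\epsilon>0$. Indeed, splitting at $|u|=h^{-b}$ for small $b>0$ gives $\mathsf Q_2(h)=\mathrm O\{\log^{-1-\epsilon}(1/h)\}$. For $p=0$, Hölder continuity alone suffices.

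We begin with the effect of estimating $\beta$. The bound involves neither the dimension nor any smoothness beyond continuity.

**Theorem 3.1** *Let $1<\rho\le2$, $\mathsf E|u_i|^{p\rho}<\infty$ and $A_{\rho n}=\mathrm O_{\mathsf P}(1)$. There is a $C$, depending only on $p$ and $\mathsf F$, such that for any deterministic $\delta_n>0$,*

$$\sup_c\sup_{|\theta|\le\delta_n}|\mathsf F_n(\theta,c)-\mathsf F_n(0,c)|\le Cn^{-1}\sum|w_i|\mathsf Q_1(\delta_n|z_i|)+\mathrm O_{\mathsf P}(n^{1/\rho-1}).$$

Next come the Glivenko–Cantelli results. For $\rho=2$, part (b) gives the rate $n^{-1/2}$ under the assumptions for which Theorem 3.2 of BJN gives $n^{\omega-1/3}$, $\omega>0$.

**Theorem 3.2** *(a) Under Assumption 3.1, $\sup_c|\mathsf M_n(0,c)|=\mathrm o_{\mathsf P}(1)$. If also $d$ is fixed and the regressors are tight, then $\sup_c\sup_{|\theta|\le\delta}|\mathsf M_n(\theta,c)|=\mathrm o_{\mathsf P}(1)$ for each $\delta>0$.*

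*(b) Under the conditions of Theorem 3.1, $\sup_c|\mathsf M_n(0,c)|=\mathrm O_{\mathsf P}(n^{1/\rho-1})$.*

Uniformity in $\theta$ at the rate $n^{-1/2}$ is governed by the empirical version of (1.2),

$$J_n(\delta)=\int_0^\infty\Big[n^{-1}\sum w_i^21_{\{\log(1+\delta|z_i|)>t^2\}}\Big]^{1/2}dt.$$

**Theorem 3.3** *Let Assumption 3.3 hold and let $\delta_n>0$ be deterministic.*

*(a) If $J_n(\delta_n)=\mathrm O_{\mathsf P}(1)$, then $\sup_c\sup_{|\theta|\le\delta_n}|\mathsf M_n(\theta,c)|=\mathrm O_{\mathsf P}(n^{-1/2})$.*

*(b) If $J_n(\delta_n)=\mathrm o_{\mathsf P}(1)$ and $\epsilon_n\to0$, then*

$$\sup_c\sup_{|\theta|\le\delta_n}\sup_{|s-1|\le\epsilon_n}|\mathsf M_n(\theta,sc)-\mathsf M_n(0,c)|=\mathrm o_{\mathsf P}(n^{-1/2}).$$

We can now state the main result. Let $\mathcal E_n=n^{-1}\sum|w_i|\min(1,|z_i'\tilde\theta|)$.

**Theorem 3.4** ***Uniform consistency, rate and expansion.*** *Suppose $\tilde s\to1$ in probability.*

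*(a) Under Assumption 3.1, $\mathcal E_n=\mathrm o_{\mathsf P}(1)$ implies $D_n=\mathrm o_{\mathsf P}(1)$. The two statements are equivalent if, in addition, $w_i\ge0$, $d$ is fixed, the regressors are tight and $\tilde\theta=\mathrm O_{\mathsf P}(1)$.*

*(b) Under Assumption 3.2, if $|\tilde\theta|+|\tilde s-1|=\mathrm O_{\mathsf P}(\delta_n)$ with $\delta_n\to0$, then*

$$D_n=\mathrm O_{\mathsf P}\big\{n^{-1/2}+n^{1/\psi-1}+\delta_n^\alpha+\delta_n^{\kappa(1-1/\psi)}\big\}.$$

*(c) Under Assumption 3.3, if $\tilde\theta=\mathrm O_{\mathsf P}(\delta_n)$ and $J_n(\delta_n)=\mathrm o_{\mathsf P}(1)$, then, uniformly in $c\in\mathbb R$,*

$$\hat{\mathsf F}_n(c)-\bar w_n\mathsf G(c)=\mathsf B_n(c)+\mathsf M_n(0,c)+\mathrm o_{\mathsf P}(n^{-1/2}).\tag{3.3}$$

*In particular, $D_n=\sup_c|\mathsf B_n(c)|+\mathrm O_{\mathsf P}(n^{-1/2})$.*

**Proof of Theorem 3.4.** (a) The function $\mathsf G$ is continuous with finite limits at $\pm\infty$, so the last term of (3.1) vanishes uniformly. The middle term vanishes by Theorem 3.2(a). For $K\ge1$ and $0<h<1$, the first term is bounded by

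$$n^{-1}\sum|w_i||u_i|^p1_{(|u_i|>K)}+K^p\sup_cn^{-1}\sum|w_i|1_{(|u_i-c|\le h)}+K^p\mathcal E_n/h.$$

By (2.1), the first summand is small in probability for large $K$. By Theorem 3.2(a) with weights $|w_i|$ and $p=0$, the supremum is at most $A_{1n}\sup_c\{\mathsf F(c+h)-\mathsf F(c-h)\}+\mathrm o_{\mathsf P}(1)$. Choose $K$ large, then $h$ small, and let $n\to\infty$.

Conversely, let $D_n=\mathrm o_{\mathsf P}(1)$. Then (3.2) and Theorem 3.2(a) give $\sup_c|\mathsf B_n(c)|=\mathrm o_{\mathsf P}(1)$. Removing the scale term as above yields $\sup_c|\bar{\mathsf F}_n(\tilde\theta,c)-\bar{\mathsf F}_n(0,c)|=\mathrm o_{\mathsf P}(1)$. Lemma A.2 shows that $n^{-1}\sum w_i\min(1,|z_i'\tilde\theta|^2)$ vanishes. By the Cauchy–Schwarz inequality, so does $\mathcal E_n$.

(b) It suffices to argue on the event $|\tilde\theta|+|\tilde s-1|\le B\delta_n$ for fixed $B$. Smoothness gives $|\mathsf G(sc)-\mathsf G(c)|\le C|s-1|^\alpha$. It also gives $\mathsf Q_1(h)\le C\min(1,h^\alpha)\le Ch^\upsilon$ for $\upsilon=\min\{\alpha,\kappa(1-1/\psi)\}$. Hölder's inequality shows that $A_{\rho n}$ and $n^{-1}\sum|w_i||z_i|^\upsilon$ are $\mathrm O_{\mathsf P}(1)$. By Theorems 3.1 and 3.2(b), each term of (3.1) is $\mathrm O_{\mathsf P}(n^{1/\rho-1}+\delta_n^\upsilon)$.

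(c) For $B\ge1$ we have $\log(1+Bx)\le B\log(1+x)$, so $J_n(B\delta_n)\le B^{1/2}J_n(\delta_n)$. Choose $\epsilon_n\to0$ with $\mathsf P(|\tilde s-1|>\epsilon_n)\to0$, and apply Theorem 3.3(b) with radius $B\delta_n$ to (3.2). The last claim follows from Theorem 3.2(b). ∎

**Example 3.1** *The theorem of BJN.* Their Lipschitz conditions give $\mathsf P\{|u_i-c|\le h(1+|c|)\}\le Ch$. By the Cauchy–Schwarz inequality, their assumptions imply Assumption 3.2 with $\psi=2$, $\kappa=1$ and $\alpha=1/2$. Part (b) then returns their rate $n^{-\zeta/2}$ and extends it from $\zeta<2/3$ to $\zeta\le1$. The usual normalization $n^{-1}\sum|z_i|^2=\mathrm O_{\mathsf P}(1)$ allows $\kappa=2$. If also $\alpha=1$, which their conditions ensure when $p=0$, the rate becomes $n^{-\min(\zeta,1/2)}$.

**Example 3.2** *Arbitrary consistent estimators.* Suppose $n^{-1}\sum w_i^2\log^{1+\epsilon}(e+|z_i|)=\mathrm O_{\mathsf P}(1)$ for some $\epsilon>0$. Markov's inequality bounds the integrand of $J_n(\delta)$ by $\mathrm O_{\mathsf P}(1)[\log\{e+(e^{t^2}-1)/\delta\}]^{-(1+\epsilon)/2}$. By dominated convergence, $J_n(\delta_n)=\mathrm o_{\mathsf P}(1)$ whenever $\delta_n\to0$. Under Assumption 3.3, the expansion (3.3) therefore holds whenever $\tilde\theta\to0$ and $\tilde s\to1$ in probability. Also, $J_n(\delta)=\mathrm O_{\mathsf P}(1)$ for fixed $\delta$. Theorem 3.3(a) thus gives $D_n=\sup_c|\mathsf B_n(c)|+\mathrm O_{\mathsf P}(n^{-1/2})$ even for inconsistent estimators with $\tilde\theta=\mathrm O_{\mathsf P}(1)$.

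Finally, we turn to lower bounds. Let $(w,R)$ be a random pair with $R\ge0$. A design has *profile* $(w,R)$ if, for each $n$, there are $R_i\ge|z_i|$ such that, after a possibly random permutation, each pair $(w_i,R_i)$ is distributed as $(w,R)$. Every stationary design has a profile.

**Theorem 3.5** ***Sharpness.*** *Fix $p\in\mathbb N_0$.*

*(a) For all $\psi,\kappa,\alpha$ and $\delta_n\to0$, there is a model with deterministic scalar weights and regressors that satisfies the conditions of Theorem 3.4(b) and has $\liminf_n\mathsf P(D_n\ge r_n/8)>0$, with $r_n$ as in (1.1).*

*(b) Let $\mathsf F$ satisfy Assumption 3.3(i), let $d\ge2$ be fixed, and let $\mathsf Ew^2<\infty$. The expansion (3.3) holds for all designs with profile $(w,R)$ and all estimators with $|\tilde\theta|+|\tilde s-1|=\mathrm o_{\mathsf P}(1)$ if and only if (1.2) holds.*

*(c) Suppose $\mathsf Eu_i^{2p}<\infty$ and $\mathsf E\log^+(1/|u_i-c_0|)=\infty$ for some $c_0\ne0$. Then (3.3) fails for some design with $d=2$, $w_i=1$ and $|z_i|\le1$, and some estimators with $\tilde\theta=\mathrm o_{\mathsf P}(1)$ and $\tilde s=1$.*

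**Remark 3.2** The model in part (a) with $\psi=2$, $\kappa=1$ and $\alpha=1$ satisfies the assumptions of BJN. Their rate therefore cannot be improved without further information, such as that used in Example 3.1.

**Remark 3.3** Let $\mathsf F(1+h)=\{\log(e/h)\}^{-b}$ for $0<h\le1$, where $b>0$. Assumption 3.3(i) holds for $b>1$, while part (c) applies for $b\le1$. In this family, (3.3) holds for unit weights, all bounded regressors of fixed dimension and all consistent estimators exactly when $b>1$.

## 4 Application to 1-step Huber-skip estimators

### 4.1 Uniform consistency of the estimators

Let $\tau_k^c=\mathsf Eu_i^k1_{(|u_i|\le c)}$. The estimator $\hat\beta_c$ is least squares on the observations with $|\tilde\varepsilon_i|\le\tilde\sigma c$. The estimator $\hat\sigma_c^2$ is $\tau_0^c/\tau_2^c$ times the average squared residual of that regression. Put $\hat\Sigma_n=n^{-1}\sum z_iz_i'$ and $\hat\mu_n=n^{-1}\sum z_i$.

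**Assumption 4.1** *The dimension is fixed, $\hat\Sigma_n^{-1}=\mathrm O_{\mathsf P}(1)$, and $|\tilde\theta|+|\tilde s-1|=\mathrm O_{\mathsf P}(\delta_n)$ for some $\delta_n\to0$.*

*Part I. $\mathsf Eu_i^2<\infty$ and $\lim_{K\to\infty}\limsup_nn^{-1}\sum\mathsf E|z_i|^21_{(|z_i|>K)}=0$.*

*Part II. $\mathsf Eu_i^4<\infty$, $n^{-1}\sum|z_i|^4=\mathrm O_{\mathsf P}(1)$, and there is a density with $(1+|u|)^3\mathsf f(u)$ bounded.*

**Theorem 4.1** *Let $\tau_0^{c_0}>0$. Under Assumption 4.1, Part I, uniformly in $c\ge c_0$,*

$$n^{-1/2}N^{-1}(\hat\beta_c-\beta)=\sigma\hat\Sigma_n^{-1}\hat\mu_n\frac{\tau_1^c}{\tau_0^c}+\mathrm o_{\mathsf P}(1),\qquad\frac{\hat\sigma_c^2}{\sigma^2}=1-\hat\mu_n'\hat\Sigma_n^{-1}\hat\mu_n\frac{(\tau_1^c)^2}{\tau_0^c\tau_2^c}+\mathrm o_{\mathsf P}(1).$$

*Under Part II, both remainders are $\mathrm O_{\mathsf P}(n^{-1/2}+\delta_n)$.*

**Remark 4.1** The leading terms are those found in Theorem 4.1 of BJN under fourth moments, Lipschitz conditions and polynomial rates for the initial estimators. Part I needs only second moment conditions and consistency. Part II supplies a rate.

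### 4.2 Uniform consistency of the gauge

The empirical gauge of Hendry and Santos (2010) is the share of discarded observations, $\hat\gamma_c=n^{-1}\sum1_{(|\tilde\varepsilon_i|>\tilde\sigma c)}$. Its target is $\gamma_c=\mathsf P(|u_i|>c)$.

**Theorem 4.2** *The following hold for any number of regressors.*

*(a) If $\tilde s-1$ and $n^{-1}\sum\min(1,|z_i'\tilde\theta|)$ are $\mathrm o_{\mathsf P}(1)$, then $\sup_{c\ge0}|\hat\gamma_c-\gamma_c|=\mathrm o_{\mathsf P}(1)$.*

*(b) Suppose the innovations are 1-smooth for $p=0$, $n^{-1}\sum|z_i|=\mathrm O_{\mathsf P}(1)$, and $|\tilde\theta|+|\tilde s-1|=\mathrm O_{\mathsf P}(\delta_n)$ with $\delta_n\to0$. Then $\sup_{c\ge0}|\hat\gamma_c-\gamma_c|=\mathrm O_{\mathsf P}(n^{-1/2}+\delta_n)$.*

**Remark 4.2** The conditions of (b) are implied by Assumption 4.2 of BJN. For root-$n$ initial estimators, their conditions for consistency of the gauge thus already give root-$n$ consistency.

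## 5 Concluding remarks

Theorem 3.4 gives a criterion for uniform consistency, the optimal worst-case rate, and an expansion that puts no rate requirement on the estimators. Theorem 3.5 shows that (1.2) is the exact condition on the regressor profile for this expansion when $d\ge2$.

Two questions are left open. The designs that prove the necessity of (1.2) are non-stationary and have two regressors, so a weaker condition may suffice for one regressor or under mixing. Also, the conditions on $\mathsf F$ in Assumption 3.3(i) and Theorem 3.5(c) match in the family of Remark 3.3, but they are not complementary in general.

## A Appendix

The letter $C$ denotes a constant that does not depend on $n$ and may change from line to line.

### A.1 Metric and cover

Suppose $\mathsf H_\rho(\mathbb R)<\infty$. Since $\mathsf H_\rho$ has no atoms, $\mathsf Q_\rho(h)\to0$ as $h\to0$. For integers $K\ge1$ we have $\mathsf Q_\rho(Kh)\le K\mathsf Q_\rho(h)$, and hence

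$$1/K\le\mathsf Q_\rho(1/K)/\mathsf Q_\rho(1).\tag{A.1}$$

A *$K$-grid* is a set of points $-\infty=q_0<q_1<\dots<q_K=\infty$ whose cells $(q_{j-1},q_j]$ all have mass $\mathsf H_\rho(\mathbb R)/K$.

**Lemma A.1** *Let $\delta>0$ and let $K\ge2$ be an integer. There are at most $K^{8d}$ brackets such that each sequence $1_{(u_i\le c+z_i'\theta)}$, with $c\in\mathbb R$ and $|\theta|\le\delta$, is contained in one of them, and each satisfies*

$$\mathsf E_{i-1}|u_i|^{p\rho}(U_i-L_i)\le C\{\mathsf Q_\rho(1/K)+1_{(\delta|z_i|>K)}\}.$$

*The constant depends only on $\mathsf H_\rho$.*

**Proof of Lemma A.1.** 1. *Construction.* Take a $K$-grid. The points $q_j+l/K$, for $1\le j<K$ and integers $|l|\le K^2$, cut the line into at most $2K^3$ intervals. Cover the ball $|\theta|\le\delta$ by at most $(3K^2)^d$ subsets of diameter at most $2\delta/K^2$. For an interval with end points $c_-<c_+$ and a subset $\Theta$, put

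$$\underline y_i=c_-+\inf_{\theta\in\Theta}z_i'\theta,\qquad\overline y_i=c_++\sup_{\theta\in\Theta}z_i'\theta,\qquad L_i=1_{(u_i\le\underline y_i)},\qquad U_i=1_{(u_i\le\overline y_i)}.$$

There are at most $2K^3(3K^2)^d\le K^{8d}$ such brackets.

2. *Width.* If $\delta|z_i|>K$, bound the expectation by $\mathsf H_\rho(\mathbb R)$. Now let $\delta|z_i|\le K$. If $c_+-c_-\le1/K$, then $\overline y_i-\underline y_i\le3/K$, which gives the bound $3\mathsf Q_\rho(1/K)$. Otherwise $(c_-,c_+)$ is disjoint from every $[q_j-K,q_j+K]$, because these intervals were cut into pieces of length at most $1/K$. Then $(\underline y_i,\overline y_i)\subset(c_--K,c_++K)$ contains no $q_j$ and has mass at most $\mathsf H_\rho(\mathbb R)/K$. Apply (A.1). ∎

### A.2 The chaining lemma

**Proof of Lemma 2.2.** By scaling, take $\eta=1$.

1. *Truncation levels.* On the event $\Gamma\le1$, all $V_k\le\lambda^{-1/2}$. Let $v_k$ be the smallest of the numbers $\lambda^{-1/2}2^{-j}$, $0\le j\le k$, that is at least $\sup_{l\ge k}V_l$. Then $v_k$ is non-increasing and $v_k\le\lambda^{-1/2}2^{-k}+2\sum_{l\ge k}V_l$. Put $a_k=v_k/\lambda_k^{1/2}$ and $b_k=v_k\lambda_k^{1/2}$. The $a_k$ decrease geometrically from $a_0=1/\lambda$, and

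$$\textstyle\sum_kb_k\le(1-2^{-1/2})^{-1}(1+2\Gamma)\le11.$$

The pair $(a_k,a_{k+1})$ is random, but it takes at most $(k+1)(k+2)\le e^{\lambda_k}$ values.

2. *Decomposition.* Define

$$X_{ik}=W_i1_{(|W_i|\le a_k)}(L_i^{k+1}-L_i^k),\qquad Z_{ik}=W_i1_{(a_{k+1}<|W_i|\le a_k)}(I_i-L_i^{k+1}).$$

Telescoping gives $W_i1_{(|W_i|\le a_0)}(I_i-L_i^0)=\sum_k(X_{ik}+Z_{ik})$. Below, $\mathsf E_{i-1}$ integrates over $u_i$ with the $a_k$ held fixed. The series can be integrated term by term, since $\sum a_k<\infty$. Note that

$$|Z_{ik}|\le Y_{ik}=|W_i|1_{(a_{k+1}<|W_i|\le a_k)}(U_i^{k+1}-L_i^{k+1}).$$

3. *Exceptional event.* Apply Lemma 2.1 with $a=a_k$ and $x=5\lambda_k$ to $X_{ik}$, $-X_{ik}$ and $Y_{ik}$. Do so for every $k$, every pair of brackets in $\mathcal B_k\times\mathcal B_{k+1}$, and every possible value of $(a_k,a_{k+1})$. There are at most $e^{4\lambda_k}$ combinations at level $k$. All the inequalities therefore hold outside an event of probability $3\sum_ke^{-\lambda_k}\le5e^{-\lambda}$. In particular, they then hold at the realized levels.

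4. *Summation.* Both brackets contain $I$, so $|L_i^{k+1}-L_i^k|\le(U_i^k-L_i^k)+(U_i^{k+1}-L_i^{k+1})$. Hence $\sum_i\mathsf E_{i-1}X_{ik}^2\le2v_k^2$ and

$$|\textstyle\sum_i(X_{ik}-\mathsf E_{i-1}X_{ik})|\le2v_k^2/a_k+5a_k\lambda_k=7b_k.$$

Further, $\sum_i\mathsf E_{i-1}Y_{ik}\le V_{k+1}^2/a_{k+1}\le b_{k+1}$, so

$$|\textstyle\sum_i(Z_{ik}-\mathsf E_{i-1}Z_{ik})|\le\sum_i(Y_{ik}+\mathsf E_{i-1}Y_{ik})\le3b_{k+1}+5b_k.$$

These bounds sum to at most $15\sum b_k\le165$. The terms with $|W_i|>a_0$ contribute at most $\mathcal T$. ∎

### A.3 Auxiliary results

The first lemma shows that, with non-negative weights, the biases of different observations cannot cancel for all $c$.

**Lemma A.2** *Let $\mathsf E|u_i|^p<\infty$. There is a $C$ such that, for all $w_i\ge0$ and $t_i\in\mathbb R$,*

$$\textstyle\sum w_i\min(1,t_i^2)\le C\sup_c|\sum w_i\{\mathsf G(c+t_i)-\mathsf G(c)\}|.$$

**Proof of Lemma A.2.** Let $\varphi$ be the standard normal density and $\phi(c)=\int\varphi(c-u)\,d\mathsf G(u)$. Then $\phi'$ is integrable and $\phi(\pm\infty)=0$. Let $\hat g$ be the Fourier transform of the finite signed measure $d\mathsf G$. It is continuous and not identically zero. Fourier inversion of $\varphi$ gives

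$$k(t):=\int\phi(u-t)\,d\mathsf G(u)=(2\pi)^{-1}\int e^{-x^2/2}|\hat g(x)|^2\cos(xt)\,dx.$$

Thus $k(0)-k(t)$ is continuous and positive for $t\ne0$. It is asymptotic to a positive multiple of $t^2$ at zero and tends to $k(0)>0$ at infinity. Hence $\min(1,t^2)\le C\{k(0)-k(t)\}$. By Fubini's theorem,

$$k(0)-k(t)=\int\{\mathsf G(c+t)-\mathsf G(c)\}\phi'(c)\,dc.$$

Put $t=t_i$, multiply by $w_i$ and sum. ∎

The second lemma constructs regressors that allow $\tilde\theta$ to exploit one random fluctuation in each of many blocks.

**Lemma A.3** *Let $\mathsf Eu_i^{2p}<\infty$ and $c_0\ne0$, and put $\pi(h)=\mathsf P(|u_i-c_0|\le h)$. There is an $h_0>0$ with $\pi(h_0)\le1/2$ and the following property. Let the weights be deterministic. Let $\mathcal N_1,\dots,\mathcal N_m$ be disjoint blocks of indices in increasing order, and let $0<h_j\le h_0$. Suppose, with $\pi_j=\pi(h_j)$, that*

$$v_j:=\pi_j(1-\pi_j)\sum_{i\in\mathcal N_j}w_i^2\ge\max_{i\in\mathcal N_j}w_i^2>0.\tag{A.2}$$

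*Then for each $\delta>0$ there are regressors $z_i\in\mathbb R^2$, depending only on $u_1,\dots,u_{i-1}$, and a random $\tilde\theta$ with $|\tilde\theta|\le\delta$, such that $|z_i|\le10h_j3^j/\delta$ on $\mathcal N_j$, $z_i=0$ off the blocks, and*

$$n|\mathsf M_n(\tilde\theta,c_0)|\ge\frac{|c_0|^p}8\sum_{j=1}^mv_j^{1/2}-|Y|,\qquad\mathsf EY^2\le2\mathsf Eu_1^{2p}\sum_{i=1}^nw_i^2.$$

**Proof of Lemma A.3.** 1. *Construction.* Let $\mathcal J_j=(c_0-h_j,c_0+h_j]$ and

$$T_j=\sum_{i\in\mathcal N_j}w_i\{1_{(u_i\in\mathcal J_j)}-\pi_j\},\qquad b_j=1_{(T_j>0)},\qquad t_j=\sum_{l<j}b_l3^{-l}\in[0,1/2].$$

Put $\tilde\theta=(\delta/2)(t_{m+1},1)'$ and, for $i\in\mathcal N_j$,

$$z_i=(2h_j/\delta)(4\cdot3^j,\,-4\cdot3^jt_j-3)'.$$

This depends only on earlier blocks and obeys the stated bound. With $\xi_j=\sum_{l>j}b_l3^{j-l}\in[0,1/2]$, we get $z_i'\tilde\theta=h_j(4b_j+4\xi_j-3)$. Hence $c_0+z_i'\tilde\theta$ equals $y_{j0}$ if $b_j=0$ and $y_{j1}$ if $b_j=1$, where

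$$y_{j0}=c_0+h_j(4\xi_j-3)\in[c_0-3h_j,c_0-h_j],\qquad y_{j1}=y_{j0}+4h_j\in[c_0+h_j,c_0+3h_j].$$

Both depend only on the blocks after $j$.

2. *Conditional mean of a block.* Let $X_j(y)=\sum_{i\in\mathcal N_j}w_i\{u_i^p1_{(u_i\le y)}-\mathsf G(y)\}$. The contribution of block $j$ to $n\mathsf M_n(\tilde\theta,c_0)$ is

$$X_j^*=X_j(y_{j0})+b_j\{X_j(y_{j1})-X_j(y_{j0})\}.$$

Let $\mathcal G_j$ be generated by the innovations in the blocks after $j$. Given $\mathcal G_j$, the first term has mean zero. Given also the indicators $1_{(u_i\in\mathcal J_j)}$, $i\in\mathcal N_j$, the term in braces has mean $\mu_jT_j$, where

$$\mu_j=\frac1{\pi_j}\int_{\mathcal J_j}u^p\,d\mathsf F-\frac1{1-\pi_j}\int_{(y_{j0},y_{j1}]\setminus\mathcal J_j}u^p\,d\mathsf F.$$

Therefore $\mathsf E(X_j^*\mid\mathcal G_j)=\mu_j\mathsf E|T_j|/2$. Since $\mathsf F$ is continuous, $h_0$ can be chosen so small that always $|\mu_j-c_0^p|\le|c_0|^p/2$.

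By (A.2), $\mathsf ET_j^4\le3v_j^2+v_j\max_{i\in\mathcal N_j}w_i^2\le4v_j^2$. Hence $\mathsf E|T_j|\ge(\mathsf ET_j^2)^{3/2}/(\mathsf ET_j^4)^{1/2}\ge v_j^{1/2}/2$. The conditional means thus have a common sign and moduli of at least $|c_0|^pv_j^{1/2}/8$.

3. *Fluctuation.* The variable $X_j^*$ depends only on blocks $j,\dots,m$. The differences $X_j^*-\mathsf E(X_j^*\mid\mathcal G_j)$ are therefore orthogonal to each other, and to the contribution from outside the blocks. Let $Y$ be the sum of all these terms. The bound on $\mathsf EY^2$ follows from $(X_j^*)^2\le X_j(y_{j0})^2+X_j(y_{j1})^2$, by conditioning on $\mathcal G_j$. ∎

### A.4 Proofs of main results

**Proof of Theorem 3.1.** Put $\Delta_i=\delta_n|z_i|$ and $W_i=n^{-1/\rho}|w_i|(1+|u_i|)^p$. The left-hand side is at most $n^{1/\rho-1}\sup_cZ(c)$, where $Z(c)=\sum W_i1_{(|u_i-c|\le\Delta_i)}$.

1. *Large terms.* We have $\sum\mathsf E_{i-1}W_i^\rho=A_{\rho n}\mathsf H_\rho(\mathbb R)$. By (2.1), $\sum W_i1_{(W_i>1)}\le\sum W_i^\rho=\mathrm O_{\mathsf P}(1)$.

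2. *Counts.* For $k\ge0$, let $\chi_{ik}=1_{(2^{-k-1}<W_i\le2^{-k})}$ and take a $4^k$-grid for $\mathsf H_\rho$. For each of its cells $\mathcal C$ and finite points $q$, define

$$\nu_k(\mathcal C)=\sum_i\chi_{ik}1_{(u_i\in\mathcal C)},\qquad\nu_k(q)=\sum_i\chi_{ik}1_{(|u_i-q|\le\Delta_i\le1)},\qquad\nu_k^*=\sum_i\chi_{ik}1_{(\Delta_i>1)}.$$

A bar denotes the corresponding sum of conditional expectations. There are $2\cdot4^k$ counts at level $k$. By Lemma 2.1, all counts at all levels satisfy $\nu_k\le2\bar\nu_k+2k+x$, outside an event of probability $\sum_k2\cdot4^ke^{-2k-x}\le5e^{-x}$.

3. *Reduction to the counts.* Given $c$, let $\mathcal C_k$ be its cell at level $k$. Let $\mathcal Q_k$ be the set of end points of $\mathcal C_k$ within distance one of $c$. Suppose $|u_i-c|\le\Delta_i\le1$ and $u_i\notin\mathcal C_k$. Then an end point $q$ lies between $c$ and $u_i$, so $q\in\mathcal Q_k$ and $|u_i-q|\le\Delta_i$. Hence

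$$Z(c)\le\sum_iW_i^\rho+\sum_k2^{-k}\Big\{\nu_k(\mathcal C_k)+\nu_k^*+\sum_{q\in\mathcal Q_k}\nu_k(q)\Big\}.$$

By item 2, each count can be replaced by twice its compensator, at a total cost of $4\sum_k2^{-k}(2k+x)=16+8x$.

4. *Compensators.* Since $\chi_{ik}\le4^{k+1}W_i^\rho$, we have $\bar\nu_k(\mathcal C_k)\le4A_{\rho n}\mathsf H_\rho(\mathbb R)$. Since $2^{-k}\chi_{ik}\le2W_i\chi_{ik}$ and $1_{(\Delta_i>1)}\le\mathsf Q_1(\Delta_i)/\mathsf Q_1(1)$,

$$\textstyle\sum_k2^{-k}\bar\nu_k^*\le Cn^{-1/\rho}\sum_i|w_i|\mathsf Q_1(\Delta_i).$$

The integrals in $\bar\nu_k(q)$, $q\in\mathcal Q_k$, extend only over $|u-c|\le2$. There $(1+|u|)/(1+|c|)$ lies in $[1/3,3]$. For given $i$ and $c$, the number of levels $k$ with a non-zero integral is therefore bounded by a constant depending only on $p$. After multiplication by $2^{-k}$, each such integral is at most $2n^{-1/\rho}|w_i|\mathsf Q_1(2\Delta_i)$. Thus

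$$\textstyle\sum_k2^{-k}\sum_{q\in\mathcal Q_k}\bar\nu_k(q)\le Cn^{-1/\rho}\sum_i|w_i|\mathsf Q_1(\Delta_i).$$

None of the bounds depends on $c$, and $x$ is arbitrary. So $\sup_cZ(c)\le Cn^{-1/\rho}\sum|w_i|\mathsf Q_1(\Delta_i)+\mathrm O_{\mathsf P}(1)$. ∎

**Proof of Theorem 3.2.** (a) Let $W_i=n^{-1}w_iu_i^p$.

1. *A single sequence.* If $X_i$ is admissible and $|X_i|\le|W_i|$, then $\sum(X_i-\mathsf E_{i-1}X_i)=\mathrm o_{\mathsf P}(1)$. To see this, split at $|u_i|=K$. For the part with $|u_i|\le K$, the conditional second moments sum to at most $K^{2p}A_{1n}\max|w_i|/n=\mathrm o_{\mathsf P}(1)$, so (2.2) applies. For the other part, the conditional absolute moments sum to at most $A_{1n}\mathsf E|u_1|^p1_{(|u_1|>K)}$. By (2.1), it is small for large $K$.

2. *Uniformity.* Use Lemma A.1 with $\rho=1$ and fixed $K$. The number of brackets is bounded in $n$. If $(L,U)$ contains $I$, then

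$$|S(I)|\le|S(L)|+\textstyle\sum|W_i|(U_i-L_i)+\sum\mathsf E_{i-1}|W_i|(U_i-L_i).$$

By item 1,

$$\sup_c\sup_{|\theta|\le\delta}|\mathsf M_n(\theta,c)|\le C\Big\{A_{1n}\mathsf Q_1(1/K)+n^{-1}\sum|w_i|1_{(\delta|z_i|>K)}\Big\}+\mathrm o_{\mathsf P}(1).$$

By tightness, this is small for large $K$. The claim for $\theta=0$ is the special case $d=1$, $z_i=0$.

(b) Apply Lemma 2.2 with $W_i=n^{-1/\rho}w_iu_i^p$. Let $\mathcal B_k$ consist of the brackets $(1_{(u_i\le q_{j-1})},1_{(u_i\le q_j)})$ from a $4^k$-grid. Then $L^0=0$ and $V_k^2\le(\eta/\lambda)^{2-\rho}A_{\rho n}\mathsf H_\rho(\mathbb R)4^{-k}$. Hence $\Gamma\le C\lambda^{1/2}\eta^{1-\rho/2}A_{\rho n}^{1/2}$. Choosing first $\lambda$ and then $\eta$ large makes the exceptional probability small. Finally, (2.1) gives

$$\mathcal T\le(\lambda/\eta)^{\rho-1}\textstyle\sum(|W_i|^\rho+\mathsf E_{i-1}|W_i|^\rho)=\mathrm O_{\mathsf P}(1).$$

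Thus $n^{1-1/\rho}\sup_c|\mathsf M_n(0,c)|=\mathrm O_{\mathsf P}(1)$. ∎

**Proof of Theorem 3.3.** We apply Lemma 2.2 with $W_i=n^{-1/2}w_iu_i^p$, so that $S(I)=n^{1/2}\mathsf M_n(\theta,c)$ for $I_i=1_{(u_i\le c+z_i'\theta)}$. Put $\Delta_i=\delta_n|z_i|$ and $\Lambda_n(x)=n^{-1}\sum w_i^21_{(\Delta_i>x)}$.

1. *The levels $k\ge1$.* Fix an integer $l\ge0$ and put $\lambda=8d\,2^l$ and $K_k=2^{2^{k+l}}$. For $k\ge1$, take $\mathcal B_k$ from Lemma A.1 with $K=K_k$, $\delta=\delta_n$ and $\rho=2$. Its size is at most $e^{\lambda_k}$, and

$$V_k^2\le C\{A_{2n}\mathsf Q_2(1/K_k)+\Lambda_n(K_k)\}.$$

The integrands in $J_n$ and in Assumption 3.3(i) are non-increasing in $t$. Comparison with their values at $t=(2^j\log2)^{1/2}$ gives

$$\sum_{j\ge0}2^{j/2}\Lambda_n(2^{2^j})^{1/2}\le CJ_n(\delta_n),\qquad e_l:=\sum_{j\ge l}2^{j/2}\mathsf Q_2(2^{-2^j})^{1/2}\to0\quad\text{as }l\to\infty.$$

Therefore, with $C$ independent of $l$,

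$$\textstyle\sum_{k\ge1}\lambda_k^{1/2}V_k\le C\{A_{2n}^{1/2}e_l+J_n(\delta_n)\}.\tag{A.3}$$

2. *Part (a).* Let $\mathcal B_0$ consist of the bracket $(0,1)$, so $V_0^2\le CA_{2n}$. For fixed $l$, $\Gamma$ is bounded by an $\mathrm O_{\mathsf P}(1)$ variable that does not depend on $\eta$. Also, $\mathcal T=\mathrm O_{\mathsf P}(1)$ as in the proof of Theorem 3.2(b). Choose first $l$ and then $\eta$ large.

3. *Level zero for part (b).* Take a $K_0$-grid, extended by $q_{-1}=-\infty$ and $q_{K_0+1}=\infty$. Let $\mathcal B_0$ consist of

$$L_i=1_{(u_i\le q_{j-2}-\Delta_i)},\qquad U_i=1_{(u_i\le q_{j+1}+\Delta_i)},\qquad j=1,\dots,K_0.$$

For large $n$, if $c\in(q_{j-1},q_j]$ and $|s-1|\le\epsilon_n$, then $q_{j-2}\le sc\le q_{j+1}$. The sequences for $(\theta,sc)$ and $(0,c)$ then lie in the same bracket. Moreover,

$$V_0^2\le3A_{2n}\mathsf H_2(\mathbb R)/K_0+2n^{-1}\textstyle\sum w_i^2\mathsf Q_2(\Delta_i).$$

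For every $h>0$, the last average is at most $A_{2n}\mathsf Q_2(h)+\mathsf H_2(\mathbb R)\Lambda_n(h)$, and $\Lambda_n(h)\log(1+h)\le J_n(\delta_n)^2$. The average is therefore $\mathrm o_{\mathsf P}(1)$. With (A.1) and (A.3), we get $\Gamma\le CA_{2n}^{1/2}e_l+\mathrm o_{\mathsf P}(1)$.

4. *Conclusion of part (b).* Given $\eta>0$, choose $l$ so large that $5e^{-\lambda}+\limsup_n\mathsf P(\Gamma>\eta)<\eta$. With $a=\eta/\lambda$, Assumption 3.3 gives

$$\sum\mathsf E_{i-1}|W_i|1_{(|W_i|>a)}\le a^{-1}A_{2n}\int u^{2p}1_{(|u|^p\max_i|w_i|>an^{1/2})}\,d\mathsf F(u)=\mathrm o_{\mathsf P}(1).$$

So $\mathcal T=\mathrm o_{\mathsf P}(1)$ by (2.1). Compare both sequences with their common $L^0$. For large $n$, with probability at least $1-\eta$, the supremum in (b) is at most $n^{-1/2}(330\eta+2\mathcal T)$. Since $\eta$ is arbitrary, the result follows. ∎

**Proof of Theorem 3.5.** All counterexamples have $\tilde s=1$.

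(a) Let $\mathsf F(c)=(c-1)^\alpha$ on $[1,2]$. These innovations are $\alpha$-smooth, with $u_i^p\ge1$ and $\mathsf G(1)=0$. For each large $n$, choose the design according to which term of $r_n$ is largest. It suffices to show that $D_n$ is at least half that term, with probability bounded away from zero.

1. *The term $n^{-1/2}$.* Take $w_i=z_i=1$ and $\tilde\theta=0$, and apply the central limit theorem at $c=3/2$.

2. *The term $n^{1/\psi-1}$.* Take $z_i=1$, $\tilde\theta=0$, $w_1=n^{1/\psi}$, and all other weights zero. Then $\hat{\mathsf F}_n$ has a jump of at least $n^{1/\psi-1}$, while $\mathsf G$ is continuous.

3. *The term $\delta_n^\alpha$.* Take $w_i=z_i=1$ and $\tilde\theta=\delta_n$. Then $n\hat{\mathsf F}_n(1)$ is at least a binomial variable with mean $n\delta_n^\alpha\ge n^{1/2}$. Apply Chebyshev's inequality.

4. *The term $\delta_n^{\kappa(1-1/\psi)}$.* Since this term is at least $n^{1/\psi-1}$, we have $n\delta_n^\kappa\ge1$. Take $\tilde\theta=\delta_n$. Put $z_i=1/\delta_n$ and $w_i=\delta_n^{-\kappa/\psi}$ for $i\le n\delta_n^\kappa$, and $z_i=w_i=0$ otherwise. Then $\hat{\mathsf F}_n(1)\ge n^{-1}\lfloor n\delta_n^\kappa\rfloor\delta_n^{-\kappa/\psi}\ge\delta_n^{\kappa(1-1/\psi)}/2$.

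In all four designs, the quantities in Assumption 3.2(ii, iii) are at most one.

(b) 1. *Sufficiency.* The quantities $A_{2n}$, $\max|w_i|$ and $J_n$ are invariant under permutations. So $\mathsf Ew^2<\infty$ gives Assumption 3.3(ii), and Jensen's inequality gives

$$\mathsf EJ_n(\delta)\le\int_0^\infty\big[\mathsf Ew^21_{\{\log(1+\delta R)>t^2\}}\big]^{1/2}dt.$$

Under (1.2), this tends to zero with $\delta$ by dominated convergence. Any $\tilde\theta=\mathrm o_{\mathsf P}(1)$ is $\mathrm O_{\mathsf P}(\delta_n)$ for some $\delta_n\to0$, so Theorem 3.4(c) applies.

2. *A divergent series.* Suppose (1.2) fails. Say that $R$ is in class $k\ge0$ if $2^k<\log(1+R)\le2^{k+1}$, and put $m_k=\mathsf Ew^21_{(R\text{ in class }k)}$. The integral in (1.2) is at most

$$C+C\sum_k2^{k/2}\Big(\sum_{l\ge k}m_l\Big)^{1/2}\le C+C\sum_l2^{l/2}m_l^{1/2}.$$

Hence $\sum_k2^{k/2}m_k^{1/2}=\infty$.

3. *The design.* Take $c_0\ne0$ in the support of $\mathsf F$ and $h_0$ from Lemma A.3, and put $\pi_0=\pi(h_0)>0$. Given $\delta>0$, choose $k_0\ge3$ with $20h_0/\delta\le\exp(2^{k_0-1})$, and let $k_1>k_0$. Draw $n$ independent copies of $(w,R)$, independent of the innovations. Sort them by increasing $R$ and include them in $\mathcal F_0$.

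Split each class $k\in[k_0,k_1]$ with $m_k>0$ into $2^{k-3}$ consecutive blocks, so that on each block $n^{-1}\sum w_i^2\to2^{3-k}m_k$ in probability. This is possible by the law of large numbers, since $\max w_i^2=\mathrm o_{\mathsf P}(n)$. With all $h_j=h_0$, condition (A.2) holds with probability tending to one. On that event, apply Lemma A.3 conditionally on $\mathcal F_0$. Otherwise put $z_i=0$ and $\tilde\theta=0$. If $d>2$, add zero coordinates.

A block in class $k$ has number $j\le2^{k-2}$, so $3^j\le\exp(2^{k-1})$. Hence $|z_i|\le\exp(2^k)/2\le R_i$, and the design has profile $(w,R)$. Furthermore,

$$n^{-1/2}\sum_jv_j^{1/2}\xrightarrow{\mathsf P}\{\pi_0(1-\pi_0)/8\}^{1/2}\sum_{k=k_0}^{k_1}2^{k/2}m_k^{1/2}.$$

The limit is arbitrarily large for large $k_1$, whereas $\mathsf EY^2/n$ is bounded independently of $\delta$, $k_0$ and $k_1$.

4. *Diagonal argument.* For each integer $\ell$, item 3 with $\delta=1/\ell$ yields designs and estimators such that

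$$\mathsf P\{n^{1/2}|\mathsf M_n(\tilde\theta,c_0)|\ge\ell\}\ge1-1/\ell\qquad\text{for }n\ge n_\ell,$$

where $n_\ell$ can be taken strictly increasing. Use the $\ell$th construction for $n_\ell\le n<n_{\ell+1}$. Then $\tilde\theta\to0$, while $n^{1/2}|\mathsf M_n(\tilde\theta,c_0)|\to\infty$ in probability. Since $\mathsf M_n(0,c_0)=\mathrm O_{\mathsf P}(n^{-1/2})$, (3.2) shows that (3.3) fails.

(c) For $\delta\le h_0$, apply Lemma A.3 with $w_i=1$ and $h_j=3^{-j}\delta/10$, so that $|z_i|\le1$. The infinite logarithmic moment implies that all $\pi_j>0$ and $\Pi_m=\sum_{j\le m}\pi_j\to\infty$. Give block $j$ the length $\lfloor n\pi_j/\Pi_m\rfloor$. For fixed $m$, condition (A.2) holds for large $n$, and

$$\liminf_nn^{-1/2}\textstyle\sum_jv_j^{1/2}\ge(\Pi_m/2)^{1/2}.$$

This is arbitrarily large for large $m$. Conclude by the diagonal argument of part (b). ∎

### A.5 Proofs of application results

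Write $T_c(w,p)=n^{-1}\sum w_iu_i^p1_{(|\tilde\varepsilon_i|\le\tilde\sigma c)}$. This is $\hat{\mathsf F}_n(c)$ minus the left limit of $\hat{\mathsf F}_n$ at $-c$. Since $\mathsf G$ is continuous,

$$\sup_{c\ge0}|T_c(w,p)-\bar w_n\tau_p^c|\le2D_n.\tag{A.4}$$

**Proof of Theorem 4.1.** Least squares algebra gives

$$n^{-1/2}N^{-1}(\hat\beta_c-\beta)=\sigma T_c(zz',0)^{-1}T_c(z,1),$$

$$\frac{\hat\sigma_c^2}{\sigma^2}=\frac{\tau_0^c}{\tau_2^c}\cdot\frac{T_c(1,2)-T_c(z,1)'T_c(zz',0)^{-1}T_c(z,1)}{T_c(1,0)}.$$

Each weight that occurs satisfies $|w_i|\le1+|z_i|^2$. For $K\ge1$, let $U_{nK}=n^{-1}\sum|z_i|^21_{(|z_i|>K)}$. Then

$$A_{1n}\le1+K^2+U_{nK},\qquad n^{-1}\max|w_i|\le n^{-1}(1+K^2)+U_{nK},\qquad\mathcal E_n\le K|\tilde\theta|A_{1n}+2U_{nK}.$$

Under Part I, Theorem 3.4(a) therefore applies to all four statistics. Under Part II, Theorem 3.4(b) applies with $\psi=\kappa=2$ and $\alpha=1$.

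By (A.4), the statistics $T_c(zz',0)$, $T_c(z,1)$, $T_c(1,0)$ and $T_c(1,2)$ equal $\tau_0^c\hat\Sigma_n$, $\tau_1^c\hat\mu_n$, $\tau_0^c$ and $\tau_2^c$, up to uniform remainders of the stated order. Continuity of $\mathsf F$ and $\tau_0^{c_0}>0$ give $\tau_2^{c_0}>0$. So $\tau_0^c$ and $\tau_2^c$ are bounded away from zero on $c\ge c_0$. Also, $\tau_1^c$ and $\tau_2^c$ are bounded, and $\hat\mu_n$ and $\hat\Sigma_n^{-1}$ are $\mathrm O_{\mathsf P}(1)$. Substitution thus preserves the order of the remainders. ∎

**Proof of Theorem 4.2.** We have $\hat\gamma_c=1-T_c(1,0)$ and $\gamma_c=1-\tau_0^c$. Combine (A.4) with Theorem 3.4(a) for the first claim. For the second, use Theorem 3.4(b) with $\psi=\infty$ and $\kappa=\alpha=1$. ∎
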